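# On the Phase Diagram of Expected Shortfall for Fat-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the expected shortfall of $N$ assets over $T$ observations becomes an unbounded problem when $N/T$ exceeds a critical value, which is known for Gaussian returns. We determine this value for all continuous i.i.d. returns in the domain of attraction of a stable law of index $1<\alpha\le2$, skewed or not. The transition is sharp, and its location depends only on the index and on the asymmetry of the tails. The Gaussian boundary holds whenever $\alpha=2$, in particular for every law with finite variance. For $\alpha<2$ a new family of boundaries appears, given by cavity equations that we prove to be exact.

## I. Introduction

Expected shortfall (ES) is the average loss in the worst fraction $1-\beta$ of outcomes. It is a coherent risk measure [1], and its minimization on historical data is a linear program [2]. Kondor, Pafka and Nagy [3] found that this program is often unbounded: the sample may contain a zero-cost portfolio with negative ES, which the optimizer then buys without limit. Ciliberti, Kondor and Mézard [4] computed the resulting phase boundary for independent Gaussian returns by the replica method.

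The reason for using ES, however, is that returns are not Gaussian. One would like to know how far this boundary extends, and what replaces it when the tails are too fat. Fat tails have been explored by simulation [5]. On the rigorous side, the Gaussian boundary can be derived from conic integral geometry [6], and transitions of this type are universal for symmetric entries with more than four moments [7]. At $\beta=1$ the threshold is $1/2$ for symmetric laws [8] and at most $1/2$ in general [9]. These results do not locate the boundary for tails of exponent three, nor for Mandelbrot's infinite-variance returns [10]. In the latter case a few large entries dominate each observation, as in Lévy random matrices [11], and a Gaussian comparison is not available.

In this paper we obtain the boundary in all these cases (Theorem 1). There are two steps. With a cutoff on the positions, the infinite-variance problem can be treated by the cavity method [12], whose equations turn out to close on one-dimensional distributions. We justify them by Aldous' objective method [13]. Such a local analysis gives only approximate feasibility, as in Gamarnik's work on sparse linear constraints [14]. The second step shows that the cutoff can be removed, although a single uncorrected asset could in principle make the problem unbounded. Passages from approximate to exact feasibility appear, for other problems with lighter tails, in [15,16].

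Section II sets up the problem, and Section III presents the cavity equations. The phase diagram is derived in Section IV and discussed in Section V. The longer proofs are in the appendices.

## II. The optimization problem

The returns $x_{i\tau}$, $i\le N$, $\tau\le T$, are independent copies of a variable $x$ without atoms. We assume one of the following:

- $1<\alpha<2$: the tail $P(|x|>s)$ is regularly varying with index $-\alpha$, and $P(x>s)/P(|x|>s)\to\vartheta\in[0,1]$.
- $\alpha=2$: the function $E[x^2;|x|\le s]$ is slowly varying.

A common shift of the returns does not affect feasibility, so we take $Ex=0$. For $\alpha<2$ put
$$\nu(d\xi)=\alpha|\xi|^{-1-\alpha}\big(\vartheta\,1_{\xi>0}+(1-\vartheta)1_{\xi<0}\big)d\xi ,$$
and for $\alpha=2$ put $\nu=0$. Let $X$ be the $T\times N$ matrix with entries $x_{i\tau}/a_N$. The usual norming constants $a_N=N^{1/\alpha+o(1)}$ are such that [18], for every $\varepsilon>0$, $NP(X_{11}\in\cdot)\to\nu$ on $\{|\xi|>\varepsilon\}$ and
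$$NE\big[|X_{11}|;|X_{11}|>\varepsilon\big]\to\int_{|\xi|>\varepsilon}|\xi|\,d\nu,\qquad NE\big[X_{11}^2;|X_{11}|\le\varepsilon\big]\to\begin{cases}\frac{\alpha}{2-\alpha}\varepsilon^{2-\alpha}&\alpha<2,\\ 1&\alpha=2.\end{cases}\tag{1}$$

The cost of a portfolio $w$ is
$$\min_v\Big\{(1-\beta)Tv+\sum_\tau[-v-(Xw)_\tau]^+\Big\}.$$
The problem is *feasible* if this cost is bounded below under the budget constraint $\sum_iw_i=N$. By linear programming duality, this happens exactly when some $p\in[0,1]^T$ with $\sum p_\tau=(1-\beta)T$ satisfies $X^\top p\in\mathbb R\mathbf 1$. Since $p$ can be scaled down, feasibility is equivalent to $\Lambda\ge(1-\beta)T$, where
$$\Lambda=\max\Big\{\sum_\tau p_\tau:\ p\in[0,1]^T,\ X^\top p\in\mathbb R\mathbf 1\Big\}=\min_{\sum w_i=0}\ell(w),\qquad \ell(w)=\sum_\tau[1-(Xw)_\tau]^+.\tag{2}$$
Note that $\Lambda$ cannot decrease when observations are added. Imposing the cutoff $|w_i|\le W$ in (2) gives
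$$\Lambda^W=\max_{p\in[0,1]^T,\ h\in\mathbb R}\Big\{\sum_\tau p_\tau-W\,|X^\top p-h\mathbf 1|_1\Big\}\ \ge\ \Lambda .\tag{3}$$

We let $N\to\infty$ with $T/N\to t\in(0,\infty)$, and write "whp" for "with probability tending to one". Constants $c,C$ may depend on $t$ and on the law of $x$. Besides the ordinary norm $|z|_1$, we use $\|z\|_s=(N^{-1}\sum|z_j|^s)^{1/s}$.

We shall also use the stable limit theorem in the following form. For $\alpha<2$, uniformly over $|w_i|\le W$, the law of $(Xw)_1$ approaches that of $\|w\|_\alpha Z$. Here $Z$ is centered and $\alpha$-stable, $P(|Z|>s)\sim s^{-\alpha}$, and the skewness parameter of $Z$ is at most $|2\vartheta-1|$ in absolute value.

## III. The cavity approach

Let $\alpha<2$. An asset is described by the position $\mathsf w(b)$ it takes under an additional force $b$. An observation is described by the dual weight $\mathsf p(y)$ it takes when a gain $y$ is added to it.

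Fix a regularization $0<\lambda<1$. Let $\mathcal W$ be the set of nondecreasing $\lambda^{-1}$-Lipschitz functions from $\mathbb R$ to $[-1/\lambda,1/\lambda]$. Let $\mathcal P$ be the set of nonincreasing $\lambda^{-1}$-Lipschitz functions from $\mathbb R$ to $[0,1]$. Given random functions $\mathsf w\in\mathcal W$ and $\mathsf p\in\mathcal P$, with independent copies $\mathsf w_j,\mathsf p_j$, define
$$Y(u)={\sum_j}'\,\xi_j\,\mathsf w_j(\xi_ju),\qquad B(z)={\sum_j}'\,\xi_j\,\mathsf p_j(\xi_jz).\tag{4}$$
The $\xi_j$ form a Poisson process, of intensity $\nu$ in the first sum and $t\nu$ in the second. The prime means that one sums over $|\xi_j|>\varepsilon$, subtracts the expectation of that sum at argument zero, and lets $\varepsilon\to0$. The cavity equations are
$$\begin{aligned}P\big(\mathsf p(y)>u\big)&=P\big(y+\lambda u+Y(u)<1\big),&& y\in\mathbb R,\ \ 0\le u<1,\\ P\big(\mathsf w(b)>z\big)&=P\big(b+B(z)>h+\lambda z\big),&& b\in\mathbb R,\ \ -1/\lambda\le z<1/\lambda,\\ \lambda h&=E\,\mathsf w(0).\end{aligned}\tag{5}$$
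Although the unknowns are random functions, only their one-point distributions enter. Indeed,
$$\log Ee^{isY(u)}=\int\Big(Ee^{is\xi\mathsf w(\xi u)}-1-is\xi\,E\mathsf w(0)\Big)\nu(d\xi),$$
and similarly for $B(z)$. Thus (5) is a closed system for two functions of two real variables.

**Proposition 1.** *Let $\alpha<2$. Equations (5) have a solution for every $\lambda$. The limit*
$$D(t)=\lim_{\lambda\to0}E\,\mathsf p(0)\tag{6}$$
*exists and does not depend on the solutions chosen. Moreover,*
$$\text{for every }\varepsilon>0\text{ and all large }W,\qquad|\Lambda^W/T-D(t)|\le\varepsilon\quad\text{whp}.\tag{7}$$

In (7) the limit $N\to\infty$ comes before $W\to\infty$, whereas feasibility requires the opposite order. The next result exchanges them. It and the following one hold for all $1<\alpha\le2$, and along any subsequence of values of $N$.

**Proposition 2.** *Suppose that (7) holds at $t$. If $T/N\to t'>t$, then for every $\varepsilon>0$ we have $\Lambda\ge(tD(t)-\varepsilon)N$ whp.*

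For a sharp transition we must also exclude a plateau of $D$.

**Proposition 3.** *Suppose that (7) holds at $t$ and at $t'>t$. If $D(t)>0$, then $D(t')>D(t)$.*

Proposition 1 is proved in Appendix B, and the other two in Appendix C.

## IV. The phase diagram

**Theorem 1.** *There is a continuous nondecreasing function $r^*:(0,1)\to(0,\frac12]$ such that, as $N/T\to r>0$,*
$$P(\text{feasible})\to\begin{cases}1&r<r^*(\beta),\\0&r>r^*(\beta).\end{cases}$$
*For $\alpha<2$ it depends only on $(\alpha,\vartheta)$, and with $D$ given by (5) and (6),*
$$1/r^*(\beta)=\inf\{t:\ D(t)>1-\beta\}.\tag{8}$$
*For $\alpha=2$ it is the Gaussian boundary of [4], namely*
$$r^*(\beta)=\max\Big\{\frac{(E\,\zeta\psi(\zeta))^2}{E\,\psi(\zeta)^2}:\ 0\le\psi\le1,\ E\psi(\zeta)=1-\beta\Big\},\qquad\zeta\sim\mathcal N(0,1).\tag{9}$$

*Proof.* Let $\alpha<2$, and let $t^*$ be the infimum in (8). By Proposition 3, $D$ is nondecreasing, with $D<1-\beta$ below $t^*$ and $D>1-\beta$ above it. The same proposition makes $t^*$ continuous in $\beta$ wherever it is finite.

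If $t<t^*$, choose rationals $t<t_1<t_0<t^*$ with $t_1D(t_0)<(1-\beta)t$. Adding observations and using (7) at $t_1$ gives $\Lambda<(1-\beta)T$ whp. If $t>t^*$, choose rationals $t^*<t_0<t_1<t$ with $t_1D(t_0)>(1-\beta)t$. Proposition 2 at $t_1$ gives $\Lambda>(1-\beta)T$ whp.

To see that $t^*<\infty$, let $f_K(y)=\min([1-y]^+,K)$. Over all centered $\alpha$-stable variables $\sigma Z$, the infimum of $Ef_K(\sigma Z)$ tends to $1$ as $K\to\infty$. For bounded $\sigma$ this follows from Jensen's inequality and uniform integrability, and for large $\sigma$ from $P(Z<-1)\ge c$. The Vapnik–Chervonenkis bound for half-spaces [21] controls the empirical means of $f_K((Xw)_\tau)$ uniformly in $w$, with error $O(K/\sqrt t)$. Hence $D(t)\to1$ as $t\to\infty$.

Finally, feasibility places the origin in the convex hull of the $T$ observations projected onto $\mathbf 1^\perp$. For an absolutely continuous law this has probability at most $P(\mathrm{Bin}(T-1,\frac12)\ge N-1)$ [9]. Applying this to the stable law itself gives $t^*\ge2$.

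The case $\alpha=2$ is treated in Appendix D. ∎

The new boundaries can be located explicitly at both ends of the range of $\beta$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$, let $\sigma_j$ be independent uniform signs, and set
$$c_\alpha=E\max_{z\in\mathbb R}\sum_{j\ge1}\min\big(1,z\sigma_j\Gamma_j^{-1/\alpha}\big).$$

**Theorem 2.** *Let $\alpha<2$.*

*(a) For every $\beta$,*
$$r^*(\beta)\ge\rho-(1-\beta),\qquad\rho=\frac12-\frac1{\pi\alpha}\arctan\Big|(2\vartheta-1)\tan\frac{\pi\alpha}2\Big|.$$

*(b) If $\vartheta=\frac12$, then $r^*(\beta)\sim\beta/c_\alpha$ as $\beta\to0$. The constant $c_\alpha$ is positive and finite, and it diverges as $\alpha\uparrow2$.*

For comparison, (9) gives $r^*(\beta)\sim2\beta^2\log(1/\beta)$ as $\beta\to0$, because $E\psi^2\to1$ and the largest value of $E\zeta\psi$ is asymptotic to $\beta\sqrt{2\log(1/\beta)}$. Among the symmetric laws considered here, the Gaussian phase diagram therefore holds **if and only if** $\alpha=2$.

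*Proof of (a).* We use a leave-one-out count familiar from scenario optimization [17]. Let $w$ be the minimizer for $\Lambda^W$ of least Euclidean norm. By convexity, deleting an observation with $(Xw)_\tau>1$ leaves $w$ unchanged. The expected fraction of such observations is therefore at most the supremum of $P((Xw')_1>1)$ over deterministic $w'$ with $|w'_i|\le W$. This is at most $1-\rho+o(1)$, since a centered stable law with skewness $b$ gives mass $\frac12+\frac1{\pi\alpha}\arctan(b\tan\frac{\pi\alpha}2)$ to $(0,\infty)$ [22].

Almost surely at most $N$ observations have $(Xw)_\tau=1$. Those with $(Xw)_\tau<1$ have $p_\tau=1$ in a maximizer $(p,h)$ of (3). Hence $E\sum p_\tau\ge(\rho-o(1))T-N$. Also $|X^\top p-h\mathbf 1|_1\le T/W$, so $\Lambda^{W'}\ge\sum p_\tau-TW'/W$ for any $W'$. Letting $N$, $W$ and $W'$ tend to infinity in this order gives $D(t)\ge\rho-1/t$. ∎

Part (b) is proved in Appendix E. For symmetric returns, linear correlations between the assets do not move the boundary.

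**Corollary.** *Let the law of $x$ be symmetric and let $k\ge0$ be fixed. Theorem 1 remains true, with the same $r^*$, if each return vector is $A$ times a vector of $N+k$ independent copies of $x$, where $A$ is any deterministic $N\times(N+k)$ matrix of rank $N$.*

*Proof.* Let $X$ now be the matrix of independent components. The constraint in (2) becomes $w\in U$, for a subspace $U$ of codimension $k+1$.

Let $w$ minimize $\ell$ over the cube $|w_i|\le W$, with no other constraint. By symmetry, we can choose it so that its law is invariant under sign changes of the coordinates. For a fixed unit vector $u$ we then have $E\langle w,u\rangle^2\le W^2$. Also $E|Xu|_1\le CT\|u\|_3=o(T)$, by Lemma 1 below. Projecting $w$ onto $U$ therefore changes $\ell$ by $o(N)$ in probability.

Applied to $\mathbf 1^\perp$, this shows that the unconstrained cutoff problem also satisfies (7). Applied to $U$, it gives the upper bound on $\min_U\ell$. For the lower bound, drop the constraint and repeat the proof of Proposition 2 with $h=0$ and without the term $H|\sum w_i|$. For $\alpha=2$ the argument is run along the subsequences of Appendix D. ∎

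## V. Conclusions

The boundary of [4] is exact for every continuous i.i.d. return law with finite variance, whatever its skewness or tail exponent. With infinite variance the transition survives, but it moves to the curve (8).

For symmetric tails the change is large at small $\beta$, where fat tails enlarge the feasible region: a few extreme observations per asset suffice to cancel an apparent arbitrage. At the regulatory level $\beta=0.975$, every symmetric class has its critical ratio between $0.475$ and $0.5$.

We have not solved (5) in closed form. The divergence of the estimation error at the new boundaries, and the range $\alpha\le1$, are also left open.

## Appendix A: Basic estimates

For a matrix $M$, let $\|M\|_\square=\max\{\langle p,Mw\rangle:|p_\tau|,|w_i|\le1\}$. Let $R^\varepsilon$ be the matrix with entries $X_{\tau i}1\{|X_{\tau i}|\le\varepsilon\}$ minus their mean. For fixed $\varepsilon\le1$ and a suitable constant $H$, whp
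$$\|R^\varepsilon\|_\square\le C\varepsilon^{1-\alpha/2}N,\qquad\|X\|_\square\le HN.\tag{A1}$$
The first bound follows from (1), Bernstein's inequality and a union bound over $2^{N+T}$ sign vectors. It also holds in expectation. For the second, the absolute values of the entries of $X-R^1$ add up to $O(N)$ by the law of large numbers.

For a vector $z$ of length $O(N)$, put $S=\sum z_jX_j$, where the $X_j$ are independent copies of $X_{11}$. Define the norm $\|z\|_*=E|S|$.

**Lemma 1.** *(a) If $1\le s<\alpha<\bar s$, then $c\|z\|_s\le\|z\|_*\le C\|z\|_{\bar s}$.*

*(b) Let $Q(\delta)$ be the supremum of $P(|S-y|\le\delta)$ over all $N$, $z$ and $y$ with $\max(\|z\|_*,|y|)\ge1$. Then $Q(\delta)\to0$ as $\delta\to0$.*

*Proof.* The increasing function $g(u)=E\min(u^2x^2,1)$ is regularly varying at $0$ with index $\alpha$, and $g(1/a_N)\asymp1/N$. For $u\le u'$ in a bounded range, the theorems of Potter and Karamata [18] give
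$$c(u'/u)^s\le g(u')/g(u)\le C(u'/u)^{\bar s},\qquad E\big[|ux|;|ux|>1\big]\le Cg(u).$$
Put $u_j=|z_j|/a_N$ and $V=\sum g(u_j)$. We have
$$\|z\|_*\le\sqrt V+CV,\qquad\sup_yP(|S-y|\le\delta)\le C\Big(\sum_jg(u_j/\delta)\Big)^{-1/2}.\tag{A2}$$
The first inequality holds for bounded $u_j$, by splitting each term of $S$ at size $1$ and centering both parts. The second is Esseen's inequality [19]; the symmetrization of $x$ that appears there changes $g$ by a bounded factor.

(a) If $\|z\|_{\bar s}=1$, then the $u_j$ are bounded and $g(u_j)\le C(1+|z_j|^{\bar s})/N$. So $V\le C$, which gives the upper bound. If $\|z\|_*=1$, then $u_j\le1/E|x|$ by Jensen's inequality, and $P(|S|\le2)\ge\frac12$. By (A2), $\sum g(u_j/2)\le C$. Since $g(u_j/2)\ge c|z_j|^s/N$ when $|z_j|\ge2$, the lower bound follows.

(b) Suppose first that $\|z\|_*\ge1$. If some $u_j\ge\sqrt\delta$, the probability is at most $\sup_yP(|x-y|\le\sqrt\delta)$, which tends to zero because $x$ has no atoms. Otherwise $V\ge c$ by (A2), and
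$$\sum g(u_j/\delta)\ge\sum g(u_j/\sqrt\delta)\ge c\,\delta^{-1/2},$$
so Esseen's inequality applies. Now suppose that $|y|\ge1$. If $\|z\|_*\le\sqrt\delta$, use Markov's inequality. Otherwise divide by $\sqrt\delta$ and use the first case. ∎

The next lemma says that $d$ parameters cannot fit many more than $d$ equations, even approximately.

**Lemma 2.** *Let $M$ be $X$ or $X^\top$. For all $\eta,L>0$ there is $\delta>0$ with the following property. Fix $y\in\mathbb R$ and an affine subspace $F$ of dimension $d$. With probability at least $1-e^{-LN}$, every $z\in F$ with $\max(\|z\|_*,|y|)\ge1$ satisfies $|(Mz)_j-y|\le\delta$ for at most $d+\eta N$ indices $j$.*

*Proof.* Suppose that $z$ satisfies these inequalities on a larger set $J$. They define a polytope in $F$. It is almost surely bounded, because a row of $M$ is orthogonal to a given nonzero vector with probability zero. The convex function $\|\cdot\|_*$ attains its maximum at a vertex $z^*$, so $\max(\|z^*\|_*,|y|)\ge1$.

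A vertex is determined by $d$ rows and $d$ signs. For a fixed choice of these, the other rows in $J$ are independent of the vertex, and each satisfies its inequality with probability at most $Q(\delta)$. A union bound over $J$, the rows and the signs gives the total $4^{N+T}Q(\delta)^{\eta N}$. ∎

**Lemma 3.** *For all $c_0,\eta>0$ there is $\delta>0$ such that whp the following holds. If $p\in[0,1]^T$ and $h\in\mathbb R$ satisfy $\sum p_\tau\ge c_0N$ and $|X^\top p-h\mathbf 1|_1\le\delta N$, then at least $(1-\eta)N$ coordinates of $p$ lie in $[\delta,1-\delta]$.*

*Proof.* By (A1), $|h|\le H+1$. Round the coordinates of $p$ outside $[\delta,1-\delta]$ to $0$ or $1$, and round $h$ to $\delta\mathbb Z$. The resulting pair satisfies $|X^\top p'-h'\mathbf 1|_1\le C\delta N$. For small $\delta$, Lemma 1 gives $\|p'\|_*\ge c_1$, with $c_1>0$ independent of $\delta$.

If the conclusion fails, $p'$ lies in one of at most $3^T$ fixed affine spaces of dimension below $(1-\eta)N$. Apply Lemma 2, rescaled by $c_1$, to all these spaces and to the finitely many values of $h'$. It gives $\delta_0>0$, independent of $\delta$, such that at least $\eta N/2$ coordinates of $X^\top p'-h'\mathbf 1$ exceed $\delta_0$ in absolute value. This is impossible once $C\delta<\eta\delta_0/2$. ∎

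## Appendix B: The solution on the tree

We prove Proposition 1.

**Existence.** The spaces $\mathcal W$ and $\mathcal P$ are compact under locally uniform convergence. Write each term of $Y(u)$ as
$$\xi_j\mathsf w_j(0)+\xi_j[\mathsf w_j(\xi_ju)-\mathsf w_j(0)].$$
For $|\xi_j|\le1$, the compensated first parts form an $L^2$-bounded martingale. The second parts are at most $\xi_j^2|u|/\lambda$ in size. Thus (4) converges almost surely and locally uniformly. The points with $|\xi_j|\le\varepsilon$ contribute $O_\lambda(\varepsilon^{1-\alpha/2})$ in expected supremum over bounded $u$, uniformly in the law of $\mathsf w$. The same holds for $B$.

The function $Y$ is continuous and nondecreasing, and $B$ is continuous and nonincreasing. With $h=E\mathsf w(0)/\lambda$, the equations
$$u=\Big[\frac{1-y-Y(u)}\lambda\Big]_0^1,\qquad z=\Big[\frac{b-h+B(z)}\lambda\Big]_{-1/\lambda}^{1/\lambda}\tag{B1}$$
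therefore have unique solutions, where the brackets denote projection onto the indicated interval. As functions of $y$ and $b$, these solutions belong to $\mathcal P$ and $\mathcal W$. Their one-point laws are given by the right-hand sides of (5).

By the uniform estimate above, (B1) defines a continuous map on pairs of laws. The Schauder–Tychonoff theorem gives a fixed point, and hence a solution of (5). Conversely, given any solution of (5), the pairs of laws with the same one-point distributions form a compact convex invariant set. This set contains a fixed point, so it suffices to study fixed points.

**The tree.** Consider a tree whose vertices are alternately observations and assets. The weights of the edges to the children of a vertex form a Poisson process, of intensity $\nu$ at an observation and $t\nu$ at an asset. Write $E_{\rm o}$ or $E_{\rm a}$ according to the type of the root.

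Given a fixed point, Kolmogorov's theorem provides functions $\mathsf p_{\tau\to i}$ and $\mathsf w_{i\to\tau}$ on all edges directed towards the root. They have the fixed-point laws, and each is obtained by (B1) from the functions entering its initial vertex along the other edges. The same rule then defines the functions directed away from the root.

By Mecke's formula, an edge of weight $\xi$ at the root joins two independent trees, one of each type, together with their inward functions. This description does not depend on which endpoint is the root. Hence, for every integrable function $f$ of the tree with a marked edge,
$$t\,E_{\rm o}\sum_{\text{root edges}}f=E_{\rm a}\sum_{\text{root edges}}f.\tag{B2}$$

Define numbers $p_\tau$ and $w_i$ by (B1) at $y=0$ and $b=0$, using all edges at the vertex. On an edge of weight $\xi$, the system $u=\mathsf p_{\tau\to i}(\xi z)$, $z=\mathsf w_{i\to\tau}(\xi u)$ has a unique solution, by monotonicity. Both $(p_\tau,\mathsf w_{i\to\tau}(\xi p_\tau))$ and $(\mathsf p_{\tau\to i}(\xi w_i),w_i)$ solve it, so this solution is $(p_\tau,w_i)$.

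Put $D_\lambda=E\mathsf p(0)$, $\bar w=E\mathsf w(0)$ and $m_\varepsilon=\int_{|\xi|>\varepsilon}\xi\,d\nu$. At the two types of root, the sums
$$y^\varepsilon=\sum_{|\xi_j|>\varepsilon}\xi_jw_j-m_\varepsilon\bar w,\qquad b^\varepsilon=\sum_{|\xi_j|>\varepsilon}\xi_jp_j-t\,m_\varepsilon D_\lambda$$
converge in $L^1$ to limits $y$ and $b$. The root values are $p=[(1-y)/\lambda]_0^1$ and $w=[(b-h)/\lambda]_{-1/\lambda}^{1/\lambda}$, with means $D_\lambda$ and $\bar w$.

Equation (B2) gives $tE_{\rm o}[py^\varepsilon]=E_{\rm a}[wb^\varepsilon]$. Letting $\varepsilon\to0$, we find
$$tD_\lambda=tE_{\rm o}[p(1-y)]+E_{\rm a}[w(b-h)]+\lambda h^2 .$$
All three terms are nonnegative. Moreover $[1-y]^+\le p(1-y)+\lambda$ and $\lambda w(b-h)=\min(|b-h|,|b-h|^2)$. Therefore
$$E_{\rm o}[1-y]^+\le D_\lambda+\lambda,\qquad E_{\rm a}|b-h|\le C\sqrt\lambda,\qquad|\bar w|\le C\sqrt\lambda.\tag{B3}$$

**Return to finite $N$.** Let $\mathcal T$ be the component of the root formed by the edges with $|\xi|>\varepsilon$. It is locally finite. Replace the value at each of its vertices by the conditional expectation given $\mathcal T$. By (B2), the new value at a neighbor of the root is the same function of the rerooted tree as it would be at a root of that type. The means are unchanged. By Jensen's inequality, (B3) holds for the new $y^\varepsilon$ and $b^\varepsilon$, up to errors that vanish with $\varepsilon$.

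By martingale convergence, the new values can be approximated in probability by continuous functions of a ball of finite radius, with the same bounds. By (B2) and dominated convergence, this changes $y^\varepsilon$ and $b^\varepsilon$ arbitrarily little in $L^1$.

The entries with $|X_{\tau i}|>\varepsilon$ form a sparse weighted Erdős–Rényi bipartite graph. Its empirical distribution of balls converges in probability to that of $\mathcal T$, and the weights are uniformly integrable by (1). Apply the local functions above at its vertices to obtain vectors $w$ and $p$. We have
$$X=X1\{|X|>\varepsilon\}-\frac{m_\varepsilon+o(1)}N\mathbf 1\mathbf 1^\top+R^\varepsilon,$$
and the last term is controlled by (A1). For $\varepsilon$ small enough in terms of $\lambda$, whp
$$\frac{\ell(w)}T\le D_\lambda+C\sqrt\lambda,\quad\frac{|\sum w_i|}N\le C\sqrt\lambda,\quad\frac{\sum p_\tau}T\ge D_\lambda-\sqrt\lambda,\quad\|X^\top p-h\mathbf 1\|_1\le C\sqrt\lambda .$$
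Subtracting from $w$ its average changes $\ell$ by at most $H|\sum w_i|$. Thus, whp and for each $W\ge1$,
$$\Lambda^{2/\lambda}/T\le D_\lambda+C\sqrt\lambda,\qquad\Lambda^W/T\ge D_\lambda-CW\sqrt\lambda .$$
These bounds hold for every $\lambda$ and every solution. They imply $D_{\lambda'}\le D_\lambda+C\sqrt\lambda+C\sqrt{\lambda'}/\lambda$. Letting $\lambda'\to0$ and then $\lambda\to0$ proves (6), and (7) follows. ∎

## Appendix C: Removing the cutoff

Optimizers are always selected after a uniformly random permutation of the observations, so that the observations remain exchangeable.

### 1. Proof of Proposition 2

We may assume $D=D(t)>0$. In this proof $T/N\to t$, and the larger sample has size $T'$ with $T'/N\to t'$. Choose $1<s<\alpha<\bar s$ so close to $\alpha$ that $2(1-s/\bar s)\le s-1$, and put $s'=s/(s-1)$.

**Step 1: a residual that is small in a high norm.** We claim that for every $\varepsilon>0$ and large $N$, with probability at least $1-\varepsilon$, there are $p\in[0,1]^T$ and $h$ with
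$$\sum p_\tau\ge(D-\varepsilon)T,\qquad\|X^\top p-h\mathbf 1\|_{s'}\le\varepsilon.\tag{C1}$$

Take $\mu$ small, then $K$ large, and let $W=K^{2/(s-1)}$. Call an observation *good* if all its entries are at most $K$ in absolute value. Let $w$ minimize
$$\sum_{\tau\ \rm good}[1-(Xw)_\tau]^++H\Big|\sum_iw_i\Big|+\frac\mu s\sum_i|w_i|^s\qquad\text{over }|w_i|\le W.\tag{C2}$$
Comparison with $w=0$ gives $\|w\|_s^s\le C/\mu$. By Lemma 1, $\|w\|_*\le C_\mu W^{1-s/\bar s}\le C_\mu K$.

Let $(p,h)$ be a corresponding dual solution, with $|h|\le H$ and with $p=0$ on the bad observations. Put $b=X^\top p-h\mathbf 1$. The Lagrangian is $\sum p_\tau-\langle b,w\rangle+\frac\mu s\sum|w_i|^s$. Its value at $w=0$ shows that $\sum p_\tau$ is at least the minimum in (C2).

Given which observations are bad, their entries are independent of $w$. Summing over the position of an entry larger than $K$, we bound their expected contribution to $\ell(w)$ by
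$$CT\,\sup\big[K^{-\alpha}(1+\|w\|_*)+K^{1-\alpha}\|w\|_1\big]\le C_\mu TK^{1-\alpha},$$
where the supremum is over vectors obeying the bounds just obtained. On the other hand, centering $w$ and using (A1) and (7) gives, whp,
$$\ell(w)+H\Big|\sum w_i\Big|\ge\Lambda^{2W}\ge(D-\varepsilon/2)T.$$
The first part of (C1) follows from Markov's inequality when $K$ is large.

For the second part, consider first the coordinates with $|w_i|<W$. They have $|b_i|=\mu|w_i|^{s-1}$, so they contribute at most $C\mu^{s'-1}$ to $\|b\|_{s'}^{s'}$. The remaining coordinates have $|b_i|\ge\mu K^2$ and $w_ib_i>0$.

To control these, fix $w_i=z$ and minimize (C2) over the other coordinates, omitting the penalty on $w_i$. The result has the form
$$\max_{p,h}\big\{A(p,h)-z((X^\top p)_i-h)\big\},$$
where, given the set of good observations, $A$ does not involve column $i$. Our dual solution is a maximizer at $z=w_i$. Choose a maximizer $(p^0,h^0)$ at $z=0$ without looking at column $i$, and put $b_i^0=(X^\top p^0)_i-h^0$. Adding the two optimality inequalities gives $w_ib_i\le w_ib_i^0$. Hence $|b_i|\le|b_i^0|$.

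Given the set of good observations, their entries in column $i$ are i.i.d., bounded by $K$, and independent of $p^0$. Their mean is $O(1/N)$ and their variance is $O(K^2/N)$. Rosenthal's inequality gives $E|b_i^0|^m\le C_mK^m$. For $m>2s'$,
$$E\big[|b_i^0|^{s'};\ |b_i^0|\ge\mu K^2\big]\le C_{m,\mu}K^{2s'-m}\longrightarrow0\qquad(K\to\infty).$$
Markov's inequality now completes the proof of (C1).

**Step 2: an exact correction.** Let $n=\min(T'-T,T)$. Apply (C1) to the observations $1,\dots,T$ and to the observations $n+1,\dots,n+T$. Extend the two vectors $p^1,p^2$ by zero.

Fix a small $\eta>0$, and take $\delta$ from Lemma 3 with $c_0=tD/2$. For small $\varepsilon$, each set $J_a=\{\tau:p^a_\tau\ge\delta\}$ has at least $(1-\eta)N$ elements. By exchangeability, a fraction $n/T+o(1)$ of $J_2$ lies beyond $T$. If $\eta$ was chosen small enough, $J=J_1\cup J_2$ therefore satisfies
$$|J|\ge(1-\eta)(1+n/T)N-o(N)\ge(1+2\eta)N.$$
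Lemma 2 with $F=\mathbb R^N$ and $y=0$, followed by Lemma 1, gives
$$\sum_{\tau\in J}|(Xw)_\tau|\ge c_1N\|w\|_s\qquad\text{for all }w,$$
with $c_1>0$ independent of $\varepsilon$. The left side is the support function of the set of vectors $X^\top\pi$ with $\pi$ supported on $J$ and $|\pi_\tau|\le1$. By Hölder's inequality and separation, this set contains the ball $\|b\|_{s'}\le c_1$.

Put $\kappa=\varepsilon/c_1$, which we may assume to be at most $\delta/4$, and let $\bar p=(1-\kappa)(p^1+p^2)/2$. For a suitable $\bar h$, the residual $X^\top\bar p-\bar h\mathbf 1$ has norm at most $\varepsilon$. It thus equals $X^\top\pi$, with $\pi$ supported on $J$ and $|\pi_\tau|\le\kappa$.

On $J$ we have $\delta/4\le\bar p_\tau\le1-\kappa$. Hence $\bar p-\pi$ is admissible in (2), and $\Lambda\ge(D-\varepsilon-3\kappa)T$ with probability at least $1-2\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

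### 2. Proof of Proposition 3

Let $w$ be a minimizer for $\Lambda^W$ on $T'\sim t'N$ observations, and put $y=Xw$. Let $(p,h)$ be a maximizer in (3), with cutoff $W'$, on the first $T\sim tN$ observations. Then $|X^\top p-h\mathbf 1|_1\le T/W'$. Consider the duality gap
$$\mathcal G=\sum_{\tau\le T}\big([1-y_\tau]^+-p_\tau(1-y_\tau)\big)=\sum_{\tau\le T}[1-y_\tau]^+-\sum_{\tau\le T}p_\tau+\langle X^\top p-h\mathbf 1,w\rangle .$$
By exchangeability and (7), for large $W$,
$$E\,\mathcal G/T\le D(t')-D(t)+2\varepsilon+W/W'+o(1).$$

Each term of $\mathcal G$ is at least $|1-y_\tau|\min(p_\tau,1-p_\tau)$. Choose $\eta$ so that $c_2=1-\eta-(1+\eta)t/t'>0$. Lemmas 2 and 3 give $\delta>0$, independent of $\varepsilon$, $W$ and $W'$, with two properties that hold whp for large $W'$:

- At least $(1-\eta)N$ of the $p_\tau$ lie in $[\delta,1-\delta]$.
- At most $(1+\eta)N$ of all $T'$ observations have $|1-y_\tau|\le\delta$.

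By exchangeability, an expected fraction $T/T'$ of the latter lie among the first $T$. Hence $E\,\mathcal G\ge(c_2\delta^2-o(1))N$. Letting $W'\to\infty$ and then $\varepsilon\to0$ gives $D(t')-D(t)\ge c_2\delta^2/t$. ∎

## Appendix D: The Gaussian class

Let $\alpha=2$, and let $G$ have independent $\mathcal N(0,1/N)$ entries. We first show that, for fixed $W$,
$$\Lambda^W(X)-E\Lambda^W(G)=o(N)\quad\text{in probability}.\tag{D1}$$

By (1), $\|X-R^\varepsilon\|_\square=o(N)$ in probability. The value $\Lambda^W$ is $W$-Lipschitz in each entry, so the Efron–Stein inequality gives $\operatorname{Var}\Lambda^W(R^\varepsilon)=O(N)$. It remains to compare expectations.

Let $\mathcal K=\{\sum w_i=0,\ |w_i|\le W\}$, with uniform probability measure $dw$. For $\gamma>1$ put
$$F_\gamma(M)=-\frac1\gamma\log\int_{\mathcal K}\prod_\tau\big(1+e^{\gamma(1-(Mw)_\tau)}\big)^{-1}dw .$$
Restricting the integral to $(1-1/\gamma)w^*+\mathcal K/\gamma$, where $w^*$ is a minimizer, shows that
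$$0\le F_\gamma(M)-\Lambda^W(M)\le\gamma^{-1}\big(T+2W\|M\|_\square+N\log\gamma\big).$$
The first three derivatives of $F_\gamma$ in any one entry are bounded by a constant $C_{\gamma,W}$. The entries of $R^\varepsilon$ are centered, are bounded by $2\varepsilon$, and have variance $(1+o(1))/N$. Replacing them one at a time, as in Lindeberg's method [20], gives
$$|EF_\gamma(R^\varepsilon)-EF_\gamma(G)|\le C_{\gamma,W}(\varepsilon+o(1))N.$$
Letting $\varepsilon\to0$ and then $\gamma\to\infty$ proves (D1).

Every sequence of values of $N$ has a subsequence along which $E\Lambda^W(G)/T$ converges for all integers $W$ and rational $t$. Along it, (7) holds at rational $t$ with the same function $D$ for $X$ and for $G$. The first two paragraphs of the proof of Theorem 1 use only rational values, so the two models have the same threshold. It remains to identify it for $G$.

The space $\{p:G^\top p\in\mathbb R\mathbf 1\}$ is uniformly distributed, with codimension $N-1$. Feasibility means that it meets nontrivially the cone generated by $\Delta=\{p\in[0,1]^T:\sum p_\tau=(1-\beta)T\}$. By [6, Theorem I], the probability of this event passes from one to zero when $N$ crosses, in a window of order $\sqrt T$, the value
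$$E\Big(\Big[\max_{p\in\Delta}\langle g,p\rangle/|p|_2\Big]^+\Big)^2,\qquad g\sim\mathcal N(0,I_T).$$
The maximum divided by $\sqrt T$ is a $1$-Lipschitz function of the empirical law of $g$ in the quadratic Wasserstein distance. The displayed value divided by $T$ therefore tends to (9). ∎

The maximizer in (9) has the form $\psi=[\sqrt{q_0}\,\zeta-v]_0^1$, with $E\psi=1-\beta$ and $r^*=P(0<\psi<1)=E\psi^2/q_0$. These are the saddle-point and boundary equations of [4].

## Appendix E: Small confidence levels

We prove Theorem 2(b) by showing that $t(1-D(t))\to c_\alpha$ as $t\to\infty$. Constants in this appendix do not depend on $t$, and $N\to\infty$ is always taken first.

By Theorem 1 we may take $x$ symmetric. As in the proof of the Corollary, we may then drop the constraint $\sum w_i=0$. Thus $t(1-D(t))$ is the limiting maximum, per asset and over large cubes, of
$$\mathrm{gain}(w)=\sum_\tau\min\big(1,(Xw)_\tau\big).$$

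**One asset.** Put $\xi_j=\sigma_j\Gamma_j^{-1/\alpha}$ and
$$f_n=\max_z\sum_{\Gamma_j\le n}\min(1,z\xi_j)=\min\Big\{\sum_{\Gamma_j\le n}(1-p_j):\ 0\le p_j\le1,\ \sum_{\Gamma_j\le n}p_j\xi_j=0\Big\}.$$
Suppose that each sign occurs at least $k/4$ times among the first $k$ points, and that the remaining points sum to less than $k|\xi_k|/4$ in absolute value. Then the first $k$ weights suffice to cancel the sum, with room to spare. So $f_n\le k$, and the function of $z$ tends to $-\infty$ as $|z|\to\infty$.

Since $E\big(\sum_{j>k}\xi_j^2/\xi_k^2\big)^2\le Ck^2$, a fourth-moment bound shows that these conditions fail with probability $O(k^{-2})$, uniformly in $n\le\infty$. The $f_n$ are therefore uniformly integrable. The concave functions of $z$ converge locally uniformly to a function that tends to $-\infty$, so $Ef_n\to c_\alpha<\infty$.

Taking $|z|=1/|\xi_1|$ gives $c_\alpha\ge E\big(|\sum\xi_j|/|\xi_1|\big)$. This is positive, and it diverges as $\alpha\uparrow2$ because $\sum\Gamma_j^{-1}=\infty$.

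In the rest of the proof we call an entry *large* if its absolute value exceeds $K=(t/n)^{1/\alpha}$. The large entries of a column converge in law to $\{t^{1/\alpha}\xi_j:\Gamma_j\le n\}$. There are $O(n^2/t)$ rows per asset with two or more large entries.

**Lower bound.** Fix $n$. Let $w_i$ maximize $\sum\min(1,zX_{\tau i})$ over $|z|\le1/(2K)$, where the sum runs over the large entries of column $i$.

Given the large entries, the others contribute to $(Xw)_\tau$ a sum $Z_\tau$ of independent symmetric terms. These are bounded by $1/2$ and have total variance $O(n/t)$. Bennett's inequality gives $E[Z_\tau-1]^+=O(n^2/t^2)$.

Compare the expected gain with the sum of the column maxima. The rows with no large entry lose $O(n^2/t)$ per asset, and so do the rows with at least two. The rows with exactly one lose $O(n\sqrt{n/t})$ per asset. Hence
$$\liminf_{t\to\infty}t(1-D(t))\ge E\max_{|z|\le n^{1/\alpha}/2}\sum_{\Gamma_j\le n}\min(1,z\xi_j).$$
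The right side tends to $c_\alpha$ as $n\to\infty$.

**Upper bound.** Put $\gamma=(\log t)/t$ and $q=\min(\|w\|_\alpha^\alpha,1)$. By the relative Vapnik–Chervonenkis inequality [21], whp the empirical probability of every half-space differs from its true probability $P$ by at most $C(\sqrt{\gamma P}+\gamma)$. We apply this to
$$\min(1,y)\le\int_0^11\{y>u\}\,du-\int_0^21\{y<-u\}\,du.$$
The stable limit gives $P(|(Xw)_1|>u)\le Cqu^{-\alpha}+o(1)$ for $0<u\le2$, and $P((Xw)_1<-2)\ge cq-o(1)$. Since $u^{-\alpha/2}$ is integrable at zero, symmetry yields, uniformly on any fixed cube,
$$\mathrm{gain}(w)/T\le-cq+C(\sqrt{\gamma q}+\gamma)+o(1).$$
A maximizer has nonnegative gain, so for large $t$ it satisfies $\|w\|_\alpha\le C\gamma^{1/\alpha}$.

Now take $n=t^{1/3}$. Put $p_\tau=1$ on the rows with no large entry, and $p_\tau=0$ on those with at least two. On the rows whose only large entry lies in column $i$, choose weights that cancel the sum of these entries with the least value of $\sum(1-p_\tau)$. Then
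$$N^{-1}E\sum_\tau(1-p_\tau)\to Ef_{ne^{-n/t}}+O(n^2/t),$$
which tends to $c_\alpha$ as $t\to\infty$.

Only the small entries contribute to $b=X^\top p$, and they are independent and symmetric given the large ones. With $\alpha'=\alpha/(\alpha-1)$, Rosenthal's inequality gives $E\|b\|_{\alpha'}\le CK\sqrt n$. Finally, $\min(1,y)\le1-p+py$ implies
$$\mathrm{gain}(w)/N\le N^{-1}\sum_\tau(1-p_\tau)+\|b\|_{\alpha'}\|w\|_\alpha .$$
On the event above, the last term has expectation $O\big((\log t)^{1/\alpha}n^{1/2-1/\alpha}\big)$, which tends to zero. ∎
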